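# A Pointwise Proof of the Trade-Off Between Institutional Utility and Social Burden

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milli, Miller, Dragan and Hardt showed that an institution which raises its acceptance threshold against gaming gains accuracy only by burdening the people it ought to accept. We give a shorter proof that works one individual at a time. As the threshold rises, every individual whose rejection helps accuracy drops out no later than any individual whose rejection hurts it. This one observation gives both the quasiconcavity of accuracy and the location of its optimum.

The original argument tacitly assumes that an optimal threshold exists and that burdens are finite. We show that neither proviso can be dropped, and we prove existence under mild conditions.

## 1 Introduction

People who know a decision rule can adapt to it. A lender that expects applicants to inflate their scores may demand a higher score, and creditworthy applicants must then spend effort to clear the new bar.

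Milli et al. [7] call the expected cost to positive individuals the *social burden*. Their main result, Theorem 3.1, describes how it trades off against accuracy. Accuracy is quasiconcave in the threshold and is maximized at or above the non-strategic threshold $1/2$. The burden is non-decreasing, and it changes whenever accuracy does.

Their proof compares acceptance regions with those of two optimal classifiers, one non-strategic and one strategic. We need neither. We only ask, at each threshold, whether anyone with at least even odds of being positive has been rejected yet. Until that happens, raising the threshold cannot hurt accuracy. Afterwards it cannot help.

### 1.1 Our Contributions

1. We prove the trade-off theorem directly from the definitions, with no auxiliary lemma. The proof covers every feature distribution and every outcome monotonic cost.
2. We make the theorem's two tacit provisos explicit, and we show by example that it is false without either of them.
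3. We prove that an optimal threshold exists in the finite and continuous settings, a point that the original proof of the theorem leaves open.

## 2 Model

We use the model of [7].

**Strategic classification.** An individual has features $X\in\mathcal X$ and a label $Y\in\{0,1\}$. The *outcome likelihood* $\ell(x)=\mathbb P(Y=1\mid X=x)$ is assumed positive for all $x$. Facing a classifier $f:\mathcal X\to\{0,1\}$, individual $x$ moves to a point $w=\Delta(x)$ that maximizes $f(w)-c(x,w)$. Here $c\ge 0$ is a cost with $c(x,x)=0$, and ties are broken in favor of acceptance. Her *individual burden* is
$$b_f(x)=\min_{w:\,f(w)=1}c(x,w).$$
As in [7], these minima are taken to exist and all functions to be measurable. We set $\min\emptyset=\infty$.

We call $x$ *accepted* if $f(\Delta(x))=1$ and *rejected* otherwise. Her best payoff is $1-b_f(x)$ with acceptance and $0$ without it, so she is accepted exactly when $b_f(x)\le 1$.

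**Utility and burden.** The *institutional utility* and the *social burden* are
$$\mathcal U_\Delta(f)=\mathbb P\big(f(\Delta(X))=Y\big),\qquad \mathcal B_+(f)=\mathbb E[\,b_f(X)\mid Y=1\,].$$
For the threshold classifier $f_\tau(x)=\mathbb I\{\ell(x)\ge\tau\}$ with $\tau\in[0,1]$, we write $b_\tau$, $\mathcal U_\Delta(\tau)$ and $\mathcal B_+(\tau)$.

**Costs.** Moving down in likelihood is free, and longer moves upward cost more.

**Definition 2.1 (Outcome monotonic cost [7]).** We call $c$ *outcome monotonic* when, for all $x,z,w\in\mathcal X$:

- **(C1)** $c(x,w)>0\iff \ell(w)>\ell(x)$;
- **(C2)** $c(x,w)>c(z,w)>0\iff \ell(w)>\ell(z)>\ell(x)$;
- **(C3)** $c(x,w)>c(x,z)>0\iff \ell(w)>\ell(z)>\ell(x)$.

Costs are outcome monotonic unless we say otherwise.

## 3 Utility Versus Burden

We first prove the theorem, then examine its two provisos.

### 3.1 The Trade-Off

**Theorem 3.1 (Milli et al. [7]).**

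**(a)** The burden $\mathcal B_+(\tau)$ is non-decreasing. If $\mathcal U_\Delta(\tau)\ne\mathcal U_\Delta(\tau')$, then $\mathcal B_+(\tau)\ne\mathcal B_+(\tau')$, unless both burdens are infinite.

**(b)** The utility $\mathcal U_\Delta(\tau)$ is quasiconcave. More precisely, it is non-decreasing on an interval $I\supseteq[0,1/2]$ and non-increasing on $[0,1]\setminus I$. In particular its maximum, whenever one exists, is attained at some $\tau^*\ge 1/2$.

*Proof.* Conditioning on $X$ gives
$$\mathcal U_\Delta(\tau)=\mathbb P(Y=0)+\mathbb E\big[(2\ell(X)-1)\,\mathbb I\{b_\tau(X)\le1\}\big],\qquad \mathcal B_+(\tau)=\frac{\mathbb E[\ell(X)\,b_\tau(X)]}{\mathbb P(Y=1)}.\tag{1}$$

(a) Raising $\tau$ shrinks the set over which $b_\tau(x)$ is a minimum, so $b_\tau(x)$ and $\mathcal B_+(\tau)$ are non-decreasing. If $\mathcal B_+(\tau)=\mathcal B_+(\tau')<\infty$, then $b_\tau(X)=b_{\tau'}(X)$ almost surely, because the two are ordered and $\ell>0$. Hence $\mathcal U_\Delta(\tau)=\mathcal U_\Delta(\tau')$.

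(b) Call $x$ *qualified* if $\ell(x)\ge1/2$. The thresholds at which every qualified individual is accepted form an interval $I\supseteq[0,1/2]$. Within $I$, raising $\tau$ rejects only unqualified individuals. This removes negative terms from the first expectation in (1), so $\mathcal U_\Delta$ is non-decreasing on $I$.

At $\tau\notin I$ some qualified $z$ is rejected, and hence so is every unqualified $x$. Indeed, if $\ell(w)\ge\tau$ then $c(z,w)>1$, so $\ell(w)>\ell(z)>\ell(x)$ by (C1), and $c(x,w)>1$ by (C2). Raising $\tau$ further therefore removes only non-negative terms, so $\mathcal U_\Delta$ is non-increasing off $I$. ∎

The shape in (b) is quasiconcavity as defined in [7], with turning point $\sup I$. It also gives the usual three-point form: for $r<s<t$, we have $\mathcal U_\Delta(s)\ge\mathcal U_\Delta(r)$ if $s\in I$, and $\mathcal U_\Delta(s)\ge\mathcal U_\Delta(t)$ otherwise.

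Milli et al. pass to arbitrary classifiers through a separate reduction to thresholds. Since (1) holds for any $f$, with $b_f$ in place of $b_\tau$, their main corollary can be had directly.

**Corollary 3.2.** Suppose $\mathcal B_+(1/2)<\infty$. Every classifier $f$ with $\mathcal U_\Delta(f)>\mathcal U_\Delta(1/2)$ has $\mathcal B_+(f)>\mathcal B_+(1/2)$.

*Proof.* Suppose $f(w)=1$ for some unqualified $w$. By (C1) and (C3), reaching $w$ costs no more than reaching any qualified point, so $b_f\le b_{1/2}$. Then $f$ accepts everyone whom $f_{1/2}$ accepts, and anyone else it accepts is unqualified. By (1), $\mathcal U_\Delta(f)\le\mathcal U_\Delta(1/2)$, a contradiction.

Thus $f\le f_{1/2}$, and so $b_f\ge b_{1/2}$. Since the utilities differ, this inequality is strict with positive probability. Now apply (1) and $\ell>0$. ∎

### 3.2 The Two Provisos

The statement in [7] omits the phrases "whenever one exists" and "unless both burdens are infinite". Its proof assumes both, and no proof can avoid them.

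In the next two examples, $X$ is uniform on $\mathcal X=(0,1]$, $\ell(x)=x$, and $c(x,w)=\max\{g(w)-g(x),0\}$ for a strictly increasing $g$. Every such cost is outcome monotonic. If the accepted individuals are those with $x\ge t$, then (1) gives utility $\frac12+t(1-t)$.

**Example 3.3 (No optimal threshold).** Let $g(x)=2x$ for $x<1$, and $g(1)=4$. For $\tau<1$ the cutoff is $t=\max\{\tau-\frac12,0\}<\frac12$. The utility is therefore below $3/4$, and it tends to $3/4$ as $\tau\uparrow1$. At $\tau=1$ only $x=1$ is accepted, and the utility is $1/2$. No maximum exists.

**Example 3.4 (Infinite burden).** Let $g(x)=-x^{-2}$. For every $\tau>0$,
$$\mathcal B_+(\tau)=2\int_0^\tau x\,(x^{-2}-\tau^{-2})\,dx=\infty.$$
The cutoff is $t=\tau/\sqrt{1+\tau^2}$, so the utility varies on $(0,1]$ while the burden does not.

Both failures are easy to exclude. If $c$ is bounded, only the classifier $f\equiv0$ has infinite burden, so the exception in (a) never arises. For the maximum we have the following supplement.

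**Proposition 3.5.** Let $L=\ell(\mathcal X)$. Suppose that either

1. $L$ is finite, or
2. $L$ is closed in $(0,1]$ and, for each $x$, the cost $c(x,w)$ is a continuous function of $\ell(w)$.

Then $\mathcal U_\Delta$ attains its maximum.

*Proof.* In the first case there are only finitely many classifiers $f_\tau$. Consider the second. If nobody is qualified, then $I=[0,1]$ and $\tau=1$ is optimal. Otherwise $L\cap[1/2,1]$ is compact and non-empty. Choose a qualified $z$ of least likelihood. Then choose $w$ of greatest likelihood subject to $c(z,w)\le1$, and put $\theta=\ell(w)$.

Every qualified $x$ has $c(x,w)\le1$. Otherwise (C1) gives $\ell(w)>\ell(x)\ge\ell(z)$, so $c(x,w)>c(z,w)>0$, and (C2) gives the contradiction $\ell(z)>\ell(x)$. Thresholds above $\theta$ reject $z$. Hence $I=[0,\theta]$, and $\theta$ is optimal on $I$. We are done if $\theta=1$.

If $L$ misses an interval $(\theta,\theta+\varepsilon)\subseteq[0,1]$, then $\mathcal U_\Delta$ is constant there. By Theorem 3.1(b), this constant is its maximum on $(\theta,1]$, so a global maximum exists.

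Otherwise $\theta$ is a limit of larger likelihoods, and continuity gives $c(z,w')\ge1$ whenever $\ell(w')\ge\theta$. By (C1) and (C2), $c(x,w')>1$ for all such $w'$ and all unqualified $x$. So $\theta$ accepts exactly the qualified individuals, which maximizes the utility integrand in (1) pointwise. ∎

## 4 Related Work

*Strategic classification.* The game, and its analysis through the set of individuals who can afford acceptance, come from Hardt et al. [4]. The theorem is due to Milli et al. [7], and we know of no other proof of its full statement. We keep their argument that the burden is monotone. Our argument on $I$ extends their sign argument for $\tau<1/2$, and the threshold $\theta$ in Proposition 3.5 adapts the description of the optimum in their appendix. Hu et al. [5] identify an interval of undominated thresholds for two groups with different costs. Jagadeesan et al. [6] compare social burden across models of individual behavior.

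*Accuracy of thresholds.* Writing accuracy in terms of $2\ell-1$ is classical [2]. Braverman and Garg [1] use this formula in the strategic setting, and they note that for discontinuous costs there may be no threshold at cost exactly one from the non-strategic cutoff. For more specific costs, Estornell et al. [3] and Zuo and Khalili [9] convert a strategic threshold into a shifted cutoff on the unmanipulated population. Our proof of Theorem 3.1 constructs no such cutoff, so it needs no inverse of the cost, no density, and no separate treatment of atoms. Deducing a single peak from a single change of sign is a standard idea in comparative statics; see, for example, [8].

## 5 Discussion of the Proof

Apart from monotonicity of the burden, the original proof has three steps:

1. It locates the optimum by comparison with the best non-strategic classifier.
2. It fixes a strategic optimum and argues on each side of it that nested acceptance regions have ordered utilities.
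3. It finds one individual whose burden strictly increases.

In our proof, the interval $I$ replaces the first two steps and requires no optimizer. The third step becomes the remark that equal social burdens force almost surely equal individual burdens. That remark also covers continuous distributions, where one individual has no effect on an expectation.

The shorter proof also supplies a justification that the second step leaves implicit. Nested regions and the existence of an optimum do not by themselves give quasiconcavity.

**Example 5.1 (Nesting is not enough).** Take three equally likely points with likelihoods $0.1$, $0.6$ and $0.7$. Let the move from the second to the third cost $2$, and let all other moves be free. This cost is not outcome monotonic. The acceptance regions are still nested, and an optimum exists. Yet on $[0,0.6]$, $(0.6,0.7]$ and $(0.7,1]$ the utility equals $7/15$, $6/15$ and $8/15$.

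Here a qualified individual drops out before an unqualified one. Ruling this out is the only use that the proof of Theorem 3.1 makes of outcome monotonicity, and (C3) is not needed for it.
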